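\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sh}{\mathsf{h}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
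\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Forgetting and Mesh-Uniform Stability\\ of Score-based Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse dynamics of a score-based generative model forgets errors made at high noise.
Strasman et al.\ used this to bound the sampling error in weighted total variation for smooth dissipative data, but their bound does not vanish when the grid is refined.
We show that forgetting in this distance holds if and only if the data are sub-Gaussian, and that its exact rate is the square root of the signal-to-noise ratio.
We then bound the error of the Euler sampler for sub-Gaussian densities of any positive Besov regularity, without early stopping and without any growth, smoothness or moment condition on the network.
The initialization error is of the order of the terminal signal-to-noise ratio, the discretization error is $O(1/N)$ for $N$ steps, and score errors at high noise are discounted at the sharp rate, with no remainder that grows with the horizon.
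A Gaussian example attains these three rates simultaneously.
The weight can be chosen independently of the grid for dissipative or compactly supported data, and loses one logarithm in general.
\end{abstract}

\section{Introduction}

Score-based generative models (SGMs) draw samples by simulating the time reversal of a noising diffusion \citep{ho2020,song2021}. The simulation starts from the wrong law, uses a learned score and moves in discrete steps. Analyses on path space charge a score error in the same way at every noise level \citep{chen2023,benton2024,conforti2025}, although early errors are largely forgotten by the end of the run.

\citet{strasman2026} quantify this forgetting with the Harris theorem of \citet{hairer2011}. They work in the total variation distance $\rho_b$ weighted by $1+b|x|^2$. They assume that the data score is dissipative, that its Jacobian grows polynomially, and that the sampler has moments of high order. Their main theorem bounds the distance between the data law $\pi$ and the generated law $\hat\pi_N$ by
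\begin{equation}\label{eq:source}
\bar\alpha^N\Lambda(T)\,C^{\rm mix}+\sum_{k=0}^{N-1}\bar\alpha^{N-1-k}\Big(\Delta_kC_k^{\rm disc}+\sqrt{\Delta_k}\,C_k^{\rm net}\,\varepsilon_k\Big).
\end{equation}
Here $\Delta_k$ is the step size, $\varepsilon_k$ is the $L^2$ score error along the sampler, and $\Lambda(T)$ is of the order of the square root of the terminal signal-to-noise ratio. The coefficients $C_k^{\rm disc},C_k^{\rm net}$ involve moments of the sampler. For steps of size $\Delta$, their one-step minorization gives a factor with $1-\bar\alpha\le \rme^{-c/\Delta}$. So as $\Delta\to0$ on a fixed horizon the discount disappears, the discretization sum does not tend to zero, and the score sum grows like $\Delta^{-1/2}$. They leave open whether time-dependent metrics or other Lyapunov functions give sharper bounds.

Later work obtains discounted bounds for the continuous-time sampler under other conditions. \citet{dupuis2026} use either a one-sided Lipschitz network or a log-Sobolev inequality for the data. In the second case they bound a relative entropy, with a weight of order $\rme^{-t}$ on the squared score error at Ornstein--Uhlenbeck time $t$. \citet{giapitzakis2026} treat total variation under a Poincar\'e inequality or bounded support. They measure the score error $\varepsilon$ under the forward marginals, and their bound has an undiscounted remainder $\varepsilon^2T$. Propagation in Wasserstein distance is studied by \citet{lyu2026} and \citet{brosse2026}. On the discretization side, \citet{li2024} prove the total variation rate $d\log^3N/N$ for general data, with early stopping and without discount; see \citet{liang2025} and \citet{jiao2025} for refinements.

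\paragraph{Contributions.}
We keep the sampler, the distance and the score error of \citet{strasman2026}.
\begin{itemize}
\item With a weight adapted to the noise level, the backward kernel contracts at the rate $\sqrt{\rm SNR}$. This rate is exact for every sub-Gaussian law other than a point mass, and sub-Gaussian tails are necessary (Proposition~\ref{prop:exact}). The Euler scheme contracts at the same rate (Proposition~\ref{prop:scheme}).
\item Theorem~\ref{thm:main} replaces \eqref{eq:source}. The factor $\Lambda(T)$ is squared. The discretization error becomes $O(1/N)$, with no logarithm of $N$ and a constant that is linear in $d$ up to logarithms. A score error at high noise costs $\Delta_k\varepsilon_k$ times an explicit discount. In the Ornstein--Uhlenbeck case this allows any weight $\rme^{-\lambda t}$, $\lambda<2$, on the squared error.
\item The theorem needs no dissipativity, no derivative of the density, no functional inequality and no assumption on the network. Its dependence on the horizon, on $N$ and on the high-noise score errors is optimal in the variance-exploding case (Proposition~\ref{prop:lower}).
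\end{itemize}

The proofs build on known ideas. The high-noise coordinates are those of stochastic localization \citep{eldan2013}. Absorbing a displacement into the driving noise is the coupling by change of measure of \citet{arnaudon2006}; see \citet{altschuler2023} for discrete time. The pointwise comparison of densities through the Jacobian of the denoising step is due to \citet{li2024}. Local errors are expressed through increments of the denoiser by \citet{benton2024}, and through conditional moments of the noise by \citet{brosse2026}.

\section{Background}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a signed measure $\mu$ and a weight $W\ge1$, let $\|\mu\|_W=\int W\,\rmd|\mu|$. Then
\[
\rho_b(\mu,\mu')=\|\mu-\mu'\|_{1+b|\cdot|^2},\qquad \TV=\rho_0/2\le\rho_b/2 .
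\]
Throughout, $Y$ has the data law $\pi$ on $\Rd$, and $\xi,\xi',\xi_k$ are independent standard Gaussian vectors, independent of $Y$.

\paragraph{Score-based generative models.}
The forward process solves $\rmd\overrightarrow X_t=-\alpha\beta_t\overrightarrow X_t\,\rmd t+\sqrt{2\beta_t}\,\rmd B_t$ on $[0,T]$, from $\overrightarrow X_0=Y$. The case $\alpha=0$ is called variance exploding (VE) and the case $\alpha>0$ variance preserving (VP). The law $p_t$ of $\overrightarrow X_t$ is that of $m(t)Y+\sigma(t)\xi$, where $m(t)=\exp(-\alpha\int_0^t\beta)$. The variance $\sigma(t)^2$ is $2\int_0^t\beta$ in the VE case and $(1-m(t)^2)/\alpha$ in the VP case.

Division by $m(t)$ reduces both cases to $X_v=Y+\sqrt v\,\xi$, where the \emph{noise level} $v=\sigma^2/m^2$ is the inverse of the signal-to-noise ratio. Let $q_v$ be the law, and the density, of $X_v$. In these coordinates the backward kernel from level $v$ to the data is the posterior
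\[
Q_v(z,\rmd y)\propto \rme^{-|z-y|^2/(2v)}\pi(\rmd y).
\]
Its mean $D_v(z)$ satisfies $D_v(z)=z+v\nabla\log q_v(z)$ and $\nabla D_v(z)=\Cov(Y\mid X_v=z)/v$.

\paragraph{Backward process approximations.}
Fix $0=t_0<\dots<t_N=T$ and let $\Delta_k=\int_{t_k}^{t_{k+1}}\beta_{T-t}\,\rmd t>0$. Given a measurable network $s_\theta$, the sampler is
\begin{equation}\label{eq:sampler}
\bar X_{k+1}=\bar X_k+\Delta_k\big(\alpha\bar X_k+2s_\theta(\bar X_k,T-t_k)\big)+\sqrt{2\Delta_k}\,\xi_k .
\end{equation}
It starts from $\mathcal N(0,\sigma(T)^2I)$ in the VE case and from $\mathcal N(0,I/\alpha)$ in the VP case. Set
\[
\hat\pi_N=\Law(\bar X_N),\qquad \mathcal E_k=s_\theta(\bar X_k,T-t_k)-\nabla\log p_{T-t_k}(\bar X_k),\qquad \varepsilon_k=\|\mathcal E_k\|_2 .
\]

\paragraph{Generation error analysis.}
Let $m_k,\sigma_k,v_k$ be the values of $m,\sigma,v$ at time $T-t_k$, so that $v_0>\dots>v_N=0$. For $k\le N-1$ put
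\[
h_k=v_k-v_{k+1},\quad \eta_k=\frac{h_k}{v_k},\quad u_k=\alpha\Delta_k,\quad c_k=(1+u_k)\rme^{-u_k},\quad c_k'=\frac{u_k}{\sinh u_k},
\]
with $c'_k=1$ if $\alpha=0$. We have $m_{k+1}=\rme^{u_k}m_k$ and $2\Delta_k/(m_km_{k+1})=c_k'h_k$. Hence $\hat Z_k=\bar X_k/m_k$ satisfies $\hat Z_N=\bar X_N$ and
\begin{equation}\label{eq:chain}
\hat Z_{k+1}=F_k(\hat Z_k)+e_k+\varsigma_k\xi_k,\qquad F_k(z)=c_kz+c_k'\eta_k\big(D_{v_k}(z)-z\big),
\end{equation}
where $\varsigma_k^2=2\Delta_k/m_{k+1}^2=\rme^{-u_k}c_k'h_k$ and $e_k=2\Delta_k\mathcal E_k/m_{k+1}$.

Let $P_k(z,\cdot)=\mathcal N(F_k(z),\varsigma_k^2I)$ be the kernel of the scheme with exact score, and $P_{j:N}=P_j\cdots P_{N-1}$. A \emph{perturbed chain} is any adapted solution of \eqref{eq:chain} in which the $e_k$ are arbitrary $\cF_k$-measurable vectors. Here $(\cF_k)$ is a filtration such that $\xi_k$ is $\cF_{k+1}$-measurable and independent of $\cF_k$.

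\section{Forgetting of the backward process and of its discretization}

\paragraph{Assumption on the data distribution.}
Only the tails of $\pi$ matter in this section.

\begin{assumption}\label{as:tail}
There is $R>0$ such that $\E\exp(|Y|^2/R^2)\le \rme^d$. In the VP case we also take $R^2\ge1/\alpha$.
\end{assumption}

This holds for some $R$ exactly when $\pi$ is sub-Gaussian. \emph{From now on $C$ denotes a constant that depends only on $\alpha R^2$}, and so is universal in the VE case. It may change from line to line, and a subscript marks a further dependence.

\paragraph{Sharp forgetting for the exact kernel.}
At level $v$ we use the parameter $b_v=1/(d(R^2+v))$ and the weight $W_v=1+b_v|\cdot|^2$, which is of order one on typical points. Let $\Theta(v)$ be the smallest constant such that
\[
\rho_{b_0}(\mu Q_v,\mu'Q_v)\le\Theta(v)\,\rho_{b_v}(\mu,\mu')\qquad\text{for all probability measures }\mu,\mu'.
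\]

\begin{proposition}\label{prop:exact}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:tail}, $\Theta(v)\le C\min\{1,dR/\sqrt v\}$ for all $v>0$.
\item[(ii)] If moreover $\pi$ is not a point mass, then $\liminf_{v\to\infty}\sqrt v\,\Theta(v)>0$. For all $d$ and $R$, some law with $\E\exp(|Y|^2/R^2)=\rme^d$ has $\Theta(v)\ge\tanh(dR/\sqrt v)$ for all $v$.
\item[(iii)] Let $\pi$ be arbitrary. If $\Theta(v)\le1$ for some $v,R>0$, then $\pi$ is sub-Gaussian. The same holds if the backward kernel over $[0,T]$, in the original coordinates, is a strict contraction of $\rho_b$ for some $b>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\paragraph{Lyapunov functions for the scheme.}
We allow every grid that starts at high noise and has no very large relative step before the last one.

\begin{assumption}\label{as:grid}
$v_0>9dR^2$, $\ v_{k+1}\ge v_k/3$ for $k\le N-2$, and $v_{N-1}\le R^2$.
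\end{assumption}

The weight on the output depends on how far the denoiser can push a point outwards. Let $K\in[0,\infty]$ be the smallest constant such that
\begin{equation}\label{eq:K}
\big(|D_v(z)|-R\sqrt d\big)_+^2\le\big(|z|-R\sqrt d\big)_+^2+Kdv\qquad(z\in\Rd,\ 0<v\le R^2),
\end{equation}
and set
\begin{equation}\label{eq:b}
M=1+\min\big\{K,\log(R^2/v_{N-1})\big\},\qquad b=\frac1{dR^2M},\qquad W=1+b|\cdot|^2 .
\end{equation}
If $|Y|\le R\sqrt d$ almost surely, then $K=0$. Under the assumptions of \citet{strasman2026}, $K$ is finite (Lemma~\ref{lem:H}). In both cases $b$ is bounded below independently of the grid. When $K=\infty$ the factor $M$ is a single logarithm. For that case we build a Lyapunov function from $-v\log q_v$, on which the Euler step acts as a gradient step (Lemma~\ref{lem:lyap}).

\paragraph{Forgetting by a change of measure.}
In the variables $z/v$ and $1/v$, the whole high-noise phase takes a bounded time, and a displacement $e$ at level $v$ has size $|e|/v$. We carry all such displacements down to the level $v\approx dR^2$ and absorb them there into the Gaussian noise.

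\begin{proposition}\label{prop:pert}
Suppose that Assumptions~\ref{as:tail} and~\ref{as:grid} hold, and let $v_j>9dR^2$. Let $Z_j$ and $w$ be $\cF_j$-measurable, with $Z_j=0$ or $Z_j\sim q_{v_j}$. Let $(\hat Z_k)_{k\ge j}$ be a perturbed chain with $\hat Z_j=Z_j+w$, and set
\[
\cS=R\sqrt d\,\Bigg(\frac{|w|}{v_j}+\sum_{k\ge j:\ v_k>9dR^2}\frac{|e_k|}{v_k}\Bigg)+\Bigg(\sum_{k<N:\ v_k\le9dR^2}\frac{|e_k|^2}{h_k}\Bigg)^{1/2}.
\]
Then $\rho_b\big(\Law(\hat Z_N),\Law(Z_j)P_{j:N}\big)\le C\big(\|\cS\|_2+\|\cS\|_2^2\big)$.
\end{proposition}

\begin{proposition}\label{prop:scheme}
Under Assumptions~\ref{as:tail} and~\ref{as:grid}, for all $j\le N-1$ and all probability measures $\mu,\mu'$,
\[
\rho_b(\mu P_{j:N},\mu'P_{j:N})\le C\min\{1,dR/\sqrt{v_j}\}\,\rho_{b_{v_j}}(\mu,\mu').
\]
\end{proposition}
\begin{proof}[Proofs]
See Appendix~\ref{app:pert}.
\end{proof}

\section{Stability of the generated law}

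\paragraph{Assumption on the regularity of the data.}
Convergence in total variation without early stopping requires a density. We ask for an arbitrarily small amount of Besov regularity.

\begin{assumption}\label{as:reg}
There are $s\in(0,1]$ and $\ell\in(0,R]$ such that $\TV(\Law(Y+z),\pi)\le(|z|/\ell)^s$ for all $z\in\Rd$.
\end{assumption}

The density may vanish or jump. For instance, every density of bounded variation qualifies with $s=1$. Define
\[
v_-=\ell^2d^{-1-48/s},\qquad \Gamma(v)=\min\Big\{1,\ \frac{dR}{\sqrt v},\ \Big(\frac v{v_-}\Big)^{s/24}\Big\}.
\]
For $i\in\mathbb Z$, let $I_i=\{k:2^i<v_k/R^2\le2^{i+1}\}$ be the $i$-th octave of the grid. Let $\bar\eta_i=\max_{k\in I_i}\eta_k$ be its largest relative step, with $\bar\eta_i=0$ if $I_i$ is empty. Note that $\sum_{k\in I_i}\eta_k\le2$.

\paragraph{Local errors.}
Since forgetting holds for the scheme itself, local errors can be evaluated on the true marginals. Put $\delta_k=\|q_{v_k}P_k-q_{v_{k+1}}\|_{W_{v_k}}$.

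\begin{proposition}\label{prop:local}
Under Assumptions~\ref{as:tail}, \ref{as:grid} and~\ref{as:reg}, for every $i\in\mathbb Z$,
\[
\sum_{k\in I_i}\delta_k\le Cd\,\bar\eta_i\min\big\{1,(2^iR^2/v_-)^{s/24}\big\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\paragraph{Stability of SGMs.}
The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:tail}, \ref{as:grid} and~\ref{as:reg} hold, and let $b$ be given by \eqref{eq:b}. For every measurable network, the output of \eqref{eq:sampler} satisfies
\[
\rho_b(\pi,\hat\pi_N)\le C\Big(\frac{dR^2}{v_0}+\sD+\sE+\sE^2\Big),
\]
where $C$ depends only on $\alpha R^2$, and
\[
\sD=d\sum_{i\in\mathbb Z}\Gamma(2^iR^2)\,\bar\eta_i,\qquad
\sE=\sum_{k:\ v_k>9dR^2}\frac{R\sqrt d\,m_k}{\sigma_k^2}\,\Delta_k\varepsilon_k+\Bigg(\sum_{k<N:\ v_k\le9dR^2}\Delta_k\varepsilon_k^2\Bigg)^{1/2}.
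\]
\end{theorem}

\begin{proof}
We pass through $q_{v_0}P_{0:N}$, the output of the scheme with exact score and exact initialization.

\emph{Step 1: Initialization and score errors.}
Let $Y'=0$ in the VE case. In the VP case let $Y'\sim\mathcal N(0,I/\alpha)$ be independent of everything else, and note that $1/(\alpha m_0^2)=v_0+1/\alpha$. In both cases we may take $\hat Z_0=Y'+\sqrt{v_0}\,\xi$. Thus $\hat Z_0=Z_0+w$, where $Z_0=Y+\sqrt{v_0}\,\xi\sim q_{v_0}$ and $\|w\|_2=\|Y'-Y\|_2\le2R\sqrt d$.

Since $m_{k+1}\ge m_k$ and $\varsigma_k^2\le h_k$, we have
\[
\frac{|e_k|}{v_k}\le\frac{2m_k}{\sigma_k^2}\Delta_k|\mathcal E_k|,\qquad \frac{|e_k|^2}{h_k}\le2\Delta_k|\mathcal E_k|^2 .
\]
Minkowski's inequality gives $\|\cS\|_2\le2dR^2/v_0+2\sE$. As $dR^2/v_0\le1$, Proposition~\ref{prop:pert} yields
\[
\rho_b(\hat\pi_N,q_{v_0}P_{0:N})\le C\big(dR^2/v_0+\sE+\sE^2\big).
\]

\emph{Step 2: Discretization error.}
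With $P_{N:N}$ the identity,
\[
q_{v_0}P_{0:N}-\pi=\sum_{k=0}^{N-1}(q_{v_k}P_k-q_{v_{k+1}})P_{k+1:N}.
\]
For $k\le N-2$ we apply Proposition~\ref{prop:scheme}, using $v_{k+1}\ge v_k/3$ and $W_{v_{k+1}}\le3W_{v_k}$. For $k=N-1$ we use $W\le2W_{v_{N-1}}$. This gives
\begin{equation}\label{eq:tele}
\rho_b(q_{v_0}P_{0:N},\pi)\le C\sum_{k=0}^{N-1}\min\{1,dR/\sqrt{v_k}\}\,\delta_k .
\end{equation}
By Proposition~\ref{prop:local}, the right-hand side is at most $C\sD$.
\end{proof}

The function $\Gamma$ decays at both ends of the noise range, so the grid can be coarse there. This removes the logarithms of $N$ that usually come from the horizon and from early stopping.

\begin{corollary}\label{cor:graded}
Suppose that Assumptions~\ref{as:tail} and~\ref{as:reg} hold, and let $\cL=\log(R/\ell)+s^{-1}\log(2d)$. Given $\sh\in(0,1/4]$, start from $v_0=d^2R^2/\sh^2$. Take $\eta_k=\sh/\sqrt{\Gamma(v_k)}$ as long as this is at most $2/3$, and then take one last step to $0$. This grid has $N\le C\cL/\sh$ steps, and
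\[
\rho_b(\pi,\hat\pi_N)\le C\big(d\cL\sh+\sE+\sE^2\big)\le C\Big(\frac{d\cL^2}{N}+\sE+\sE^2\Big).
\]
\end{corollary}
\begin{proof}
On $[v_-,v_0]$ we have $\Gamma\ge\sh$, hence $\sh/\sqrt\Gamma\le1/2$. The construction stops because $\eta_k\ge\sh$ and $\Gamma(0+)=0$, and it stops below $v_-\le R^2$. So Assumption~\ref{as:grid} holds.

The function $\Gamma$ varies by a factor at most $\sqrt2$ in an octave, and $\sum_i\Gamma(2^iR^2)^{1/2}\le C\cL$. Therefore $(N-1)\sh\le\sum_k\eta_k\Gamma(v_k)^{1/2}\le C\cL$. Every step has $\eta_k\Gamma(v_k)^{1/2}\le3\sh/2$, so $\sD\le Cd\cL\sh$. Finally, $dR^2/v_0\le\sh$.
\end{proof}

We now specialize to the data of \citet{strasman2026}. They assume that $\pi$ has a density $p_0=\rme^{\psi}$ with $\psi\in C^2$ and, for some $\gamma_0,C_0,p>0$ and $\kappa_0\ge0$,
\begin{equation}\label{eq:H}
\langle\nabla\psi(x),x\rangle\le-\gamma_0|x|^2+\kappa_0,\qquad\|\nabla^2\psi(x)\|_{\rm F}\le C_0(1+|x|^p).\tag{H}
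\end{equation}
By Lemma~\ref{lem:H}, this implies Assumptions~\ref{as:tail} and~\ref{as:reg} and $K<\infty$. Their further requirements, namely $\gamma_0>\alpha/2$ and the moment bound on the sampler, are not needed. Under \eqref{eq:H} the uniform grid is also of first order, up to a logarithm.

\begin{corollary}\label{cor:uniform}
Assume \eqref{eq:H} and $\alpha>0$, and fix $b'>0$. There is $C'$, depending only on $\pi$, $\alpha$ and $b'$, with the following property. If $\Delta_k=\Delta\le1/C'$ for all $k$, $N\Delta\ge C'$ and $\max_k\varepsilon_k\le\varepsilon$, then
\[
\rho_{b'}(\pi,\hat\pi_N)\le C'\big(\rme^{-2\alpha N\Delta}+\Delta\log(1/\Delta)+\varepsilon+\varepsilon^2\big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\section{A Gaussian illustration}

The next example can be computed exactly. It shows that no grid improves the orders in Theorem~\ref{thm:main} and Corollary~\ref{cor:graded}.

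\begin{proposition}\label{prop:lower}
Let $d=1$, $\alpha=0$ and $\pi=\mathcal N(1,1)$, so that Assumption~\ref{as:tail} holds with $R=2$. Take any grid with $v_0\ge1$. Let the score errors be constants $\mathcal E_k=-\varepsilon_k\le0$ that vanish when $v_k\le9R^2$. For every $b'>0$ there is $c>0$, depending only on $b'$, such that
\[
\rho_{b'}(\pi,\hat\pi_N)\ge c\Big(\frac1{v_0}+\frac1N+\sE+\sE^2\Big).
\]
\end{proposition}
\begin{proof}
Let $x_k=1/(1+v_k)$, so that $x_0\le1/2$ and $x_N=1$. The recursion reads
\[
x_{k+1}(\bar X_{k+1}-1)=x_k(\bar X_k-1)+x_{k+1}\big(\sqrt{h_k}\,\xi_k-h_k\varepsilon_k\big).
\]
Hence $1-\E\bar X_N=x_0+y$, where $y=\sum_kx_{k+1}h_k\varepsilon_k\ge\sE/2$. Next, $x_{k+1}-x_k=h_kx_kx_{k+1}$ implies
\[
h_kx_{k+1}^2=(x_{k+1}-x_k)(1+h_kx_{k+1})\ge(x_{k+1}-x_k)+(x_{k+1}-x_k)^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\Var\bar X_N=x_0-x_0^2+\sum_kh_kx_{k+1}^2\ge1-x_0^2+\frac{(1-x_0)^2}{N}.
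\]
So $\E(\bar X_N-1)^2-1\ge y^2+1/(4N)$. We conclude by testing $\hat\pi_N-\pi$ against $z-1$ and $(z-1)^2$.
\end{proof}

\section{Discussion}

Forgetting in weighted total variation is a property of the tails of the data. It is best measured over the whole remaining trajectory, with a weight that follows the noise level. Up to the factor $R\sqrt d$, the discount on a high-noise score error is then $m/\sigma^2$. This equals $\sigma^{-2}$ in the VE case and is of order $\exp(-\alpha\int_0^t\beta)$ in the VP case.

\paragraph{Limitations and perspectives.}
As in \citet{strasman2026}, score errors are measured along the sampler. Our score term is therefore not directly comparable with bounds in terms of the training loss, such as those of \citet{li2024} and \citet{giapitzakis2026}, which also allow heavier tails. We do not know whether the logarithm in \eqref{eq:b} is needed when $K=\infty$; it plays no role in plain total variation. We do not claim that the low-noise part of $\sE$, the dependence of $\sD$ on $d$, or the exponent $s/24$ is optimal.

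\begin{thebibliography}{99}\small
\bibitem[Altschuler and Chewi(2023)]{altschuler2023} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
\bibitem[Arnaudon et~al.(2006)]{arnaudon2006} M.~Arnaudon, A.~Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130, 2006.
\bibitem[Benton et~al.(2024)]{benton2024} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem[Brosse and Dalalyan(2026)]{brosse2026} N.~Brosse and A.~S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190, 2026.
\bibitem[Burkholder(1988)]{burkholder1988} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158, 1988.
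\bibitem[Chen et~al.(2023)]{chen2023} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.
\bibitem[Conforti et~al.(2025)]{conforti2025} G.~Conforti, A.~Durmus and M.~Gentiloni~Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 7, 2025.
\bibitem[Dupuis et~al.(2026)]{dupuis2026} B.~Dupuis, T.~Farghly, M.~Haddouche, A.~Durmus and U.~Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.
\bibitem[Eldan(2013)]{eldan2013} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Giapitzakis et~al.(2026)]{giapitzakis2026} G.~Giapitzakis, A.~Moitra, A.~Risteski and D.~Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
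\bibitem[Hairer and Mattingly(2011)]{hairer2011} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
\bibitem[Ho et~al.(2020)]{ho2020} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Jiao et~al.(2025)]{jiao2025} Y.~Jiao, Y.~Zhou and G.~Li. Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.
\bibitem[Li and Yan(2024)]{li2024} G.~Li and Y.~Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.
\bibitem[Liang et~al.(2025)]{liang2025} J.~Liang, Z.~Huang and Y.~Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982, 2025.
\bibitem[Lyu and Huang(2026)]{lyu2026} Z.~Lyu and Z.~Huang. Load--reserve Wasserstein propagation for isotropic diffusion samplers. arXiv:2603.19670, 2026.
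\bibitem[Song et~al.(2021)]{song2021} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Strasman et~al.(2026)]{strasman2026} S.~Strasman, G.~V. Cardoso, S.~Le~Corff, V.~Lemaire and A.~Ocello. On forgetting and stability of score-based generative models. arXiv:2601.21868, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:ass} compares the assumptions and Appendix~\ref{app:tools} collects basic bounds. Appendix~\ref{app:exact} treats the exact kernel, Appendices~\ref{app:lyap} and~\ref{app:pert} the scheme, and Appendix~\ref{app:local} the local errors.

The substitution $x\to x/R$, $\beta\to\beta/R^2$, $\alpha\to\alpha R^2$ leaves all statements unchanged. \textbf{From Appendix~\ref{app:tools} on, we take $R=1$.}

\section{Discussion on the assumptions}\label{app:ass}

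\begin{lemma}\label{lem:H}
Under \eqref{eq:H}, $\E\exp(|Y|^2/R^2)\le\rme^d$ whenever $R^2\ge4(1+\kappa_0/d)/\gamma_0$. Moreover, Assumption~\ref{as:reg} holds with $s=1$, and $K\le2(1+\kappa_0/d)$.
\end{lemma}
\begin{proof}
We have $\frac{\rmd}{\rmd t}\psi(tx)\le-\gamma_0t|x|^2+\kappa_0/t$. Integrating over $[2^{-1/2},1]$ gives
\[
p_0(x)\,\rme^{\gamma_0|x|^2/4}\le2^{\kappa_0/2}p_0(x/\sqrt2).
\]
Hence $\E\rme^{\gamma_0|Y|^2/4}\le2^{(\kappa_0+d)/2}$, and the first claim follows from Jensen's inequality. The gradient $\nabla\psi$ has polynomial growth, so $\E|\nabla\psi(Y)|<\infty$. The second claim follows from $\TV(\Law(Y+z),\pi)\le|z|\,\E|\nabla\psi(Y)|$.

Integration by parts under $Q_v(z,\cdot)$ gives
\[
\E[\langle Y,Y-z\rangle\mid X_v=z]=v\big(d+\E[\langle\nabla\psi(Y),Y\rangle\mid X_v=z]\big)\le v(d+\kappa_0).
\]
The left side is at least $(|D_v(z)|^2-|z|^2)/2$. Since $t\mapsto t^2-(t-R\sqrt d)_+^2$ is nondecreasing on $[0,\infty)$, this proves \eqref{eq:K} when $|D_v(z)|\ge|z|$. The other case is trivial.
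\end{proof}

\section{Probability metrics and useful bounds}\label{app:tools}

Write $|\mu-\mu'|=|\sqrt\mu-\sqrt{\mu'}|(\sqrt\mu+\sqrt{\mu'})$ and apply the Cauchy--Schwarz inequality. Since $\int(\sqrt\mu-\sqrt{\mu'})^2\le\min\{\KL,2\TV\}$, every weight $V$ satisfies
\begin{equation}\label{eq:hell}
\|\mu-\mu'\|_V^2\le2\min\{\KL(\mu\,\|\,\mu'),2\TV(\mu,\mu')\}\int V^2\,\rmd(\mu+\mu').
\end{equation}
If $(U,U')$ is independent of $\xi'$, convexity of the relative entropy gives
\begin{equation}\label{eq:shift}
\KL\big(\Law(U+\varsigma\xi')\,\|\,\Law(U'+\varsigma\xi')\big)\le\|U-U'\|_2^2/(2\varsigma^2).
\end{equation}
If each $H_k$ is $\cF_k$-measurable, we may view the $\xi_k$ as Brownian increments. The Burkholder--Davis--Gundy inequality then gives, for $q\ge1$,
\begin{equation}\label{eq:bdg}
\Big\|\max_n\Big|\sum_{k\le n}\langle H_k,\xi_k\rangle\Big|\Big\|_q\le C_q\Big\|\Big(\sum_k|H_k|^2\Big)^{1/2}\Big\|_q .
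\end{equation}

Assumption~\ref{as:tail} implies $\E|Y|^2\le d$ and $\|Y\|_q\le C_q\sqrt d$. Put
\[
n_v(z)=1+\frac{|z|}{(1+v)\sqrt d}.
\]

\begin{lemma}\label{lem:post}
Under Assumption~\ref{as:tail}, the following hold for all $z,w\in\Rd$.
\begin{enumerate}
\item[(a)] For $v>0$, $\int|z-y|^2Q_v(z,\rmd y)\le(|z|+\sqrt d)^2$.
\item[(b)] For $v\ge1$ and $q\ge1$, $\big(\int|y|^qQ_v(z,\rmd y)\big)^{1/q}\le C_q\sqrt d\,n_v(z)$.
\item[(c)] For $v\ge1$, $|D_v(z+w)-D_v(z)|\le Cd\,n_v(z)^2|w|/v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The density of $Q_v(z,\cdot)$ with respect to $\pi$ is a decreasing function of $|z-y|$. So the integral is at most $\E|z-Y|^2$.

(b) Let $\vartheta=z/v$. That density is proportional to $\exp(\langle\vartheta,y\rangle-|y|^2/(2v))$. By Jensen's inequality its normalizing constant is at least $\exp(-|\vartheta|\sqrt d-d/2)\ge\exp(-|\vartheta|^2/2-d)$. Using $\langle\vartheta,y\rangle\le(|\vartheta|^2+|y|^2)/2$, we get
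\[
\int\rme^{|y|^2/2}Q_v(z,\rmd y)\le\rme^{|\vartheta|^2+2d}.
\]
The moment bounds follow from Markov's inequality.

(c) By (b), $\nabla D_v$ has operator norm at most $Cd\,n_v^2/v$. If $|w|\le v\sqrt d$, then $n_v\le2n_v(z)$ on the segment $[z,z+w]$, and the claim follows. Otherwise (b) bounds $|D_v(z+w)|+|D_v(z)|$ by $C(\sqrt d\,n_v(z)+|w|/v)\le Cn_v(z)|w|/v$.
\end{proof}

\begin{lemma}\label{lem:dirac}
Let $P$ be a Markov kernel, $V$ a weight and $v>0$. Suppose that $PV\le Cn_v^2$. If $v>9d$, suppose also that $\|P(z,\cdot)-P(0,\cdot)\|_V\le C\sqrt d\,|z|/v$ whenever $\sqrt d\,|z|\le v$. Then, for all probability measures $\mu,\mu'$,
\[
\|\mu P-\mu'P\|_V\le C\min\{1,d/\sqrt v\}\,\|\mu-\mu'\|_{W_v}.
\]
\end{lemma}
\begin{proof}
Let $\chi(z)=\|P(z,\cdot)-P(0,\cdot)\|_V$. As $\mu-\mu'$ has mass zero, $\|\mu P-\mu'P\|_V\le\int\chi\,\rmd|\mu-\mu'|$. We always have $\chi\le Cn_v^2\le CW_v$, which suffices if $v\le9d$.

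Let $v>9d$ and $t=\sqrt d\,|z|/v$. Use the second hypothesis when $t\le1$ and the first when $t>1$. This gives
\[
\chi(z)\le C\Big(t+\frac{t^2}{d^2}\Big)=C\Big(\frac d{\sqrt v}\cdot\frac{|z|}{\sqrt{dv}}+\frac1v\cdot\frac{|z|^2}{dv}\Big)\le C\frac d{\sqrt v}W_v(z).\qedhere
\]
\end{proof}

Write $A_k=c_k-c_k'\eta_k$, so that $F_k(z)=A_kz+c_k'\eta_kD_{v_k}(z)$.

\begin{lemma}\label{lem:coef}
Under Assumption~\ref{as:grid}, for $k\le N-1$,
\[
u_k\le C\eta_k\min\{1,v_k\},\qquad 1-u_k^2/2\le c_k\le c_k'\le1,\qquad h_k/C\le\varsigma_k^2\le h_k .
\]
For $k\le N-2$, moreover, $1/5\le A_k\le v_{k+1}/v_k$ and $\eta_k\le c_k'\eta_k/c_k\le9\eta_k/8\le3/4$.
\end{lemma}
\begin{proof}
From $\rme^{2u_k}=(1+\alpha v_k)/(1+\alpha v_{k+1})$ we get $2u_k\le\alpha h_k$, and also $2u_k\le h_k/v_{k+1}\le3\eta_k$ if $k\le N-2$. This proves the first bound, and the third follows because $u_k\le C$. Next, $1-c_k=\int_0^{u_k}t\rme^{-t}\rmd t$, and $c_k\le c_k'$ is the inequality $(1+u)\rme^{-2u}\ge1-u$.

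If $k\le N-2$, then $\eta_k\le2/3$ and $\rme^{2u_k}\le3$, so $c_k\ge8/9$. Together with $A_k\le c_k'(1-\eta_k)$, this gives the remaining bounds.
\end{proof}

\section{Forgetting of the exact kernel (Proof of Proposition~\ref{prop:exact})}\label{app:exact}

(i) We apply Lemma~\ref{lem:dirac} to $Q_v$ and $W_0$. Lemma~\ref{lem:post}(a) for $v\le1$, and (b) for $v\ge1$, give $Q_vW_0\le Cn_v^2$. Let $v>9d$, $\sqrt d\,|z|\le v$ and $|f|\le W_0$. For $t\in[0,1]$,
\[
\frac{\rmd}{\rmd t}Q_vf(tz)=\frac1v\Cov\big(f(Y),\langle Y,z\rangle\mid X_v=tz\big).
\]
By Lemma~\ref{lem:post}(b) and the Cauchy--Schwarz inequality, this is at most $C\sqrt d\,|z|/v$ in absolute value.

(ii) Choose a unit vector $\mathbf e$ with $\Var\langle\mathbf e,Y\rangle>0$. By dominated convergence, as $v\to\infty$,
\[
\sqrt v\,\big\langle\mathbf e,D_v(\sqrt v\,\mathbf e)-D_v(0)\big\rangle=\int_0^1\Var\big(\langle\mathbf e,Y\rangle\mid X_v=t\sqrt v\,\mathbf e\big)\,\rmd t\longrightarrow\Var\langle\mathbf e,Y\rangle .
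\]
Now $|\langle\mathbf e,y\rangle|\le\sqrt d\,W_0(y)$, and the point masses at $0$ and $\sqrt v\,\mathbf e$ are at $\rho_{b_v}$-distance at most $3$. This proves the first claim.

For the second, let $\pi$ be uniform on $\{\pm\sqrt d\,\mathbf e\}$. The point masses at $\pm\sqrt{dv}\,\mathbf e$ are at $\rho_{b_v}$-distance at most $4$. Their images under $Q_v$ are at $\rho_{b_0}$-distance $4\tanh(d/\sqrt v)$.

(iii) The law $Q_v(0,\cdot)$ has finite moments. Apply either hypothesis to the point masses at $z$ and $0$, and use Jensen's inequality. We obtain $|D_v(z)|\le\lambda|z|+C'$ for some $\lambda<1$ and $C'<\infty$. Indeed, $\lambda^2=1/(1+v)$ in the first case. In the second, $v=\sigma(T)^2/m(T)^2$ and $\lambda^2$ is $m(T)^2$ times the contraction factor.

Thus, for every unit vector $\mathbf e$ and $t\ge0$,
\[
v\,\frac{\rmd}{\rmd t}\log q_v(t\mathbf e)\le-(1-\lambda)t+C'.
\]
So $\E\rme^{c|X_v|^2}<\infty$ for some $c>0$. By Jensen's inequality, $\E\rme^{c|Y|^2}\le\E\rme^{c|X_v|^2}$.\qed

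\section{Lyapunov functions and moments of the scheme}\label{app:lyap}

In this appendix and the next, Assumptions~\ref{as:tail} and~\ref{as:grid} hold. Let $L_k=1/((1+v_k)\sqrt d)$. Then $L_{k+1}\le3L_k$ and $\sum_kh_kL_k^2\le1/d$.

\begin{lemma}\label{lem:lyap}
There are $C^1$ functions $V_0,\dots,V_N\ge1/C$ such that:
\begin{enumerate}
\item[(a)] $V_{k+1}\circ F_k\le V_k$;
\item[(b)] $V_k^{1/2}$ is $CL_k$-Lipschitz, and $V_k-CL_k^2|\cdot|^2$ is concave;
\item[(c)] $V_k\le Cn_{v_k}^2$ for all $k$, $\ n_{v_k}^2\le CV_k$ if $v_k>1$, and $W\le CV_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct $V_k\ge1$ satisfying (b), (c) and $V_{k+1}\circ F_k\le\lambda_kV_k$, where $\lambda_k\ge1$ and $\prod_k\lambda_k\le C$. Dividing $V_k$ by $\prod_{j<k}\lambda_j$ then proves the lemma.

\emph{High noise.} If $v_k>1$, let $V_k(z)=1+|z|^2/(dv_k^2)$. By Lemmas~\ref{lem:coef} and~\ref{lem:post}(b),
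\[
\frac{|F_k(z)|}{v_{k+1}}\le\frac{|z|}{v_k}+C\Big(\frac1{v_{k+1}}-\frac1{v_k}\Big)\sqrt{dV_k(z)} .
\]
As long as $v_{k+1}>1$ we may thus take $\lambda_k^{1/2}=1+C(1/v_{k+1}-1/v_k)$. These factors have a bounded product.

\emph{Low noise, when $M=1+K$.} For $0<v_k\le1$ use the convex function
\[
V_k(z)=1+(|z|-\sqrt d)_+^2/(dM).
\]
For $k\le N-2$, the point $F_k(z)$ is a convex combination of $z$, $D_{v_k}(z)$ and $0$, with weights $A_k$, $c_k'\eta_k$ and $1-c_k$. By \eqref{eq:K}, $V_{k+1}\circ F_k\le V_k+h_k$. We take $\lambda_k=1+h_k$.

\emph{Low noise, when $M=1+\log(1/v_{N-1})$.} Let
\[
\Psi_v(z)=-2v\log\E\,\rme^{-|z-Y|^2/(2v)} .
\]
By Jensen's inequality, $\Psi_v(z)$ is nondecreasing in $v$ and lies in $[0,(|z|+\sqrt d)^2]$. Also $\nabla\Psi_v(z)=2(z-D_v(z))$ and $\nabla^2\Psi_v\preceq2I$. Therefore, for $t\in[0,1]$,
\begin{equation}\label{eq:descent}
\Psi_v\big(z+t(D_v(z)-z)\big)\le\Psi_v(z)-t\,|D_v(z)-z|^2 .
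\end{equation}
Taking $t=1$ shows that $|\nabla\Psi_v|^2\le4\Psi_v$. For $0<v_k\le1$ set
\[
V_k(z)=1+\frac1d\Big(\Psi_{v_k}(z)+\frac{|z|^2}{M_k}\Big),\qquad M_k=1+\sum_{j<k:\ v_j\le1}\eta_j\le1+\log(1/v_k)\le M .
\]
Property (b) and the upper bound in (c) follow from the facts just listed.

Let $k\le N-2$, $t=c_k'\eta_k$ and $y=z+t(D_{v_k}(z)-z)$. Since $t\le\eta_k$, the Cauchy--Schwarz inequality gives
\[
\frac{|y|^2}{M_k+\eta_k}\le\frac{|z|^2}{M_k}+t\,|D_{v_k}(z)-z|^2 .
\]
Adding \eqref{eq:descent} and using $\Psi_{v_{k+1}}\le\Psi_{v_k}$, we get $V_{k+1}(y)\le V_k(z)$. Finally,
\[
|F_k(z)-y|\le u_k^2|z|\le u_k^2\sqrt{dM_kV_k(z)},\qquad u_k^2\sqrt{M_k}\le Ch_kv_k\sqrt{M_k}\le Ch_k .
\]
By (b) we may take $\lambda_k^{1/2}=1+Ch_k$. In both low-noise cases the $h_k$ sum to at most $1$.

\emph{The two remaining steps.} Let $V_N=W$, and note that $W\le3V_{N-1}$ in both cases. It remains to treat the last step and the step with $v_{k+1}\le1<v_k\le3$. By Lemma~\ref{lem:post}(a), $|F_k(z)|\le2|z|+\sqrt d$. So $\lambda_k=C$ works for both.
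\end{proof}

\begin{lemma}\label{lem:mom}
Let $(Z_k)_{k\ge j}$ be a perturbed chain and $\Sigma=\sum_{k\ge j}L_k|e_k|$. For $q\ge2$,
\[
\Big\|\max_{j\le k\le N}V_k(Z_k)^{1/2}\Big\|_q\le C_q\big(\|V_j(Z_j)^{1/2}\|_q+\|\Sigma\|_q\big).
\]
The same holds under $\mathbb P(\,\cdot\mid A)$ for any $A\in\cF_j$ of positive probability.
\end{lemma}
\begin{proof}
Let $U$ be the maximum. We may assume that the right-hand side is finite. Then $\|U\|_q<\infty$ by Lemma~\ref{lem:lyap}(a,b). The same properties show that $y_k=F_k(Z_k)+e_k$ satisfies
\[
V_{k+1}(y_k)^{1/2}\le V_k(Z_k)^{1/2}+CL_k|e_k|,\qquad|\nabla V_{k+1}(y_k)|\le CL_k(U+\Sigma).
\]
By the concavity in (b),
\[
V_{k+1}(Z_{k+1})\le V_k(Z_k)+CL_k|e_k|(U+\Sigma)+\varsigma_k\langle\nabla V_{k+1}(y_k),\xi_k\rangle+Ch_kL_k^2|\xi_k|^2 .
\]
Sum over $k$ and take $L^{q/2}$ norms. By \eqref{eq:bdg} and $\sum_kh_kL_k^2\le1/d$,
\[
\|U\|_q^2\le\|V_j(Z_j)^{1/2}\|_q^2+C_q(1+\|\Sigma\|_q)(\|U\|_q+\|\Sigma\|_q)+C_q .
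\]
Solving this inequality and using $V_j\ge1/C$ gives the claim. Under $\mathbb P(\,\cdot\mid A)$ the process is still a perturbed chain.
\end{proof}

\section{Forgetting of the scheme (Proofs of Propositions~\ref{prop:pert} and~\ref{prop:scheme})}\label{app:pert}

\begin{proof}[Proof of Proposition~\ref{prop:pert}]
We may assume $\|\cS\|_2<\infty$. Let $k_1$ and $k_2$ be the first indices with $v_{k_1}\le9d$ and $v_{k_2}\le d$. By Assumption~\ref{as:grid}, $j<k_1<k_2\le N-1$, $v_{k_1}>3d$ and $v_{k_2}>d/3$.

\emph{Step 1: Moving the perturbation into the noise.}
Define an adapted sequence by $w_j=w$ and
\[
w_{k+1}=A_kw_k+e_k\quad(j\le k<k_1),\qquad w_{k+1}=\frac{v_{k+1}-v_{k_2}}{v_k-v_{k_2}}\,A_kw_k\quad(k_1\le k<k_2).
\]
Then $w_{k_2}=0$, and we set $w_k=0$ for $k>k_2$. Since $0\le A_k\le v_{k+1}/v_k$ for $k<k_2$, induction gives
\begin{equation}\label{eq:w}
|w_k|\le3v_k\cS/\sqrt d\qquad\text{for all }k\ge j .
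\end{equation}
For $k_1\le k<k_2$ we have $|w_k|\le|w_{k_1}|(v_k-v_{k_2})/(v_{k_1}-v_{k_2})$, and so
\begin{equation}\label{eq:release}
|A_kw_k-w_{k+1}|\le|w_{k_1}|h_k/(2d)\le Ch_k\cS/\sqrt d .
\end{equation}

The process $\tilde Z_k=\hat Z_k-w_k$ starts at $Z_j$ and ends at $\hat Z_N$. It satisfies $\tilde Z_{k+1}=F_k(\tilde Z_k)+\varsigma_k(\xi_k+r_k)$, where $r_k$ is the $\cF_k$-measurable vector defined by
\[
\varsigma_kr_k=c_k'\eta_k\big[D_{v_k}(\tilde Z_k+w_k)-D_{v_k}(\tilde Z_k)\big]+\big[A_kw_k+e_k-w_{k+1}\big].
\]
The first term vanishes for $k\ge k_2$. For $k<k_2$ its norm is at most $C\sqrt d\,\eta_k\cS V_k(\tilde Z_k)$, by \eqref{eq:w} and Lemmas~\ref{lem:post}(c) and~\ref{lem:lyap}(c). Moreover,
\[
\sum_{k<k_2}\frac{d\,\eta_k^2}{h_k}=d\sum_{k<k_2}\frac{h_k}{v_k^2}\le\frac d{v_{k_2}}\le3 .
\]
The second term vanishes for $k<k_1$. For $k\ge k_1$ we bound it using \eqref{eq:release}, $\sum_{k\ge k_1}h_k\le9d$ and the definition of $\cS$. Since $\varsigma_k^2\ge h_k/C$, we obtain for every $n$
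\begin{equation}\label{eq:cost}
\Big(\sum_{k=j}^n|r_k|^2\Big)^{1/2}\le C\cS\max_{j\le k\le n}V_k(\tilde Z_k).
\end{equation}

\emph{Step 2: Stopping.}
Let $\tau$ be the first $n\le N-1$ with $\sum_{k=j}^n|r_k|^2>1$, and $\tau=\infty$ if there is none. The vectors $r_k'=r_k\mathbf 1_{k<\tau}$ are adapted, and $|r'|^2:=\sum_k|r_k'|^2\le1$. Let
\[
Z_j'=Z_j,\qquad Z'_{k+1}=F_k(Z_k')+\varsigma_k(\xi_k+r_k'),\qquad G=\max_{j\le k\le N}V_k(Z_k').
\]
Since $\sum_kL_k\varsigma_k|r_k'|\le1$ and $\|n_{v_j}(Z_j)\|_{12}\le C$, Lemma~\ref{lem:mom} gives $\|G\|_6\le C$. We have $Z_k'=\tilde Z_k$ for $k\le\tau\wedge N$. Hence \eqref{eq:cost} yields
\begin{equation}\label{eq:stop}
|r'|\le C\cS G,\qquad\mathbf 1_{\tau<\infty}\le C\cS G .
\end{equation}

\emph{Step 3: Change of measure.}
Let $\Lambda=-\sum_k\langle r_k',\xi_k\rangle-|r'|^2/2$. Under $\rme^\Lambda\mathbb P$, the law of $Z_j$ is unchanged, and the vectors $\xi_k+r_k'$, $k\ge j$, are independent standard Gaussians, independent of $\cF_j$. So under this measure $Z_N'$ has law $\Law(Z_j)P_{j:N}$.

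Since $|r'|\le1$, we have $\|\rme^\Lambda\|_6\le C$. By \eqref{eq:bdg}, \eqref{eq:stop} and H\"older's inequality,
\[
\|\Lambda\|_{3/2}\le C\|\cS G\|_{3/2}\le C\|\cS\|_2\|G\|_6 .
\]
Using $W(Z_N')\le CG$ and $|1-\rme^\Lambda|\le(1+\rme^\Lambda)|\Lambda|$, we get
\[
\|\Law(Z_N')-\Law(Z_j)P_{j:N}\|_W\le C\|G\|_6\,\|1+\rme^\Lambda\|_6\,\|\Lambda\|_{3/2}\le C\|\cS\|_2 .
\]

\emph{Step 4: The event $\{\tau<\infty\}$.}
Outside this event $\hat Z_N=Z_N'$. The perturbations of $\hat Z$ satisfy $\sum_kL_k|e_k|\le\cS$, by the Cauchy--Schwarz inequality for the terms $k\ge k_1$. On $\{\tau=n\}$, Lemma~\ref{lem:lyap}(b) and \eqref{eq:w} give $V_n(\hat Z_n)\le C(G+\cS^2)$. Apply Lemma~\ref{lem:mom} with $q=2$ to $(\hat Z_k)_{k\ge n}$, conditionally on $\{\tau=n\}\in\cF_n$, and sum over $n$. With \eqref{eq:stop}, this gives
\begin{align*}
\|\Law(\hat Z_N)-\Law(Z_N')\|_W&\le\E\big[(W(\hat Z_N)+W(Z_N'))\mathbf 1_{\tau<\infty}\big]\le C\,\E\big[(G+\cS^2)\mathbf 1_{\tau<\infty}\big]\\
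&\le C\,\E[G^2\cS+\cS^2]\le C\big(\|\cS\|_2+\|\cS\|_2^2\big).
\end{align*}
Adding the bound of Step 3 completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
We apply Lemma~\ref{lem:dirac} to $P_{j:N}$, $W$ and $v=v_j$. Its first hypothesis follows from Lemmas~\ref{lem:lyap}(c) and~\ref{lem:mom} with $e_k=0$. The second is Proposition~\ref{prop:pert} with $Z_j=0$, $w=z$ and $e_k=0$.
\end{proof}

\section{One-step discretization error (Proof of Proposition~\ref{prop:local})}\label{app:local}

We fix $k$, drop it from the notation, and write $v'=v_{k+1}$ and $X=Y+\sqrt v\,\xi$. All norms of measures carry the weight $W_v$. Every law to which we apply \eqref{eq:hell} gives $W_v^2$ an integral at most $C$. Define
\[
g=\E[\xi\mid X]=\frac{X-D_v(X)}{\sqrt v},\qquad\zeta=\xi-g,\qquad J=\Cov(\xi\mid X)=\nabla D_v(X).
\]

\subsection{Decomposition of a step}

Let $k\le N-2$ and set
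\[
\eta'=c'\eta/c,\qquad a=\frac{\eta'}{1-\eta'}\le5\eta,\qquad v''=(1-\eta')^2v,\qquad\cT(x)=x+\eta'(D_v(x)-x).
\]
Then $F=c\cT$. The kernel $z\mapsto\mathcal N(cz,\varsigma^2I)$ increases the weighted norm by a factor at most $2$. It maps $q_{v''}$ to the law of $cY+\sqrt{\tilde v}\,\xi$, where $\tilde v=A^2v+\varsigma^2\in[v/25,2v]$. Hence $\delta\le2\delta^{(1)}+\delta^{(2)}+\delta^{(3)}$, with
\[
\delta^{(1)}=\|\Law(\cT(X))-q_{v''}\|,\quad\delta^{(2)}=\|\Law(cY+\sqrt{\tilde v}\,\xi)-q_{\tilde v}\|,\quad\delta^{(3)}=\|q_{\tilde v}-q_{v'}\|.
\]
By \eqref{eq:hell}, \eqref{eq:shift} and Lemma~\ref{lem:coef},
\begin{equation}\label{eq:d2}
\delta^{(2)}\le Cu^2\sqrt{d/v}\le C\sqrt d\,\eta^2\min\{1,v\}.
\end{equation}
We have $|A-(1-\eta)|\le u^2$, $|\varsigma^2-h|\le Cuh$ and $(1-\eta)^2v+h=v'+\eta^2v$. Thus $|\tilde v-v'|\le C\eta^2v$. Since $\partial_tq_t(x)=q_t(x)\,\E[|\xi|^2-d\mid X_t=x]/(2t)$,
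\begin{equation}\label{eq:d3}
\delta^{(3)}\le C\eta^2\sup_{v/25\le t\le2v}\big\|\E[|\xi|^2-d\mid X_t]\big\|_2\le C\sqrt d\,\eta^2 .
\end{equation}

The map $\cT$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\Rd$. Let $\mu$ be the density of $\cT(X)$, and define $\Phi$ by
\[
\rme^{-\Phi}=\frac{q_{v''}(\cT(X))}{\mu(\cT(X))}=\frac{q_{v''}(\cT(X))\,\det\nabla\cT(X)}{q_v(X)} .
\]
We have $\cT(X)=X-\eta'\sqrt v\,g$ and $\E\langle X,g\rangle=\E\langle X,\xi\rangle=d\sqrt v$. So the second moment of $q_{v''}$ exceeds that of $\mu$ by $\eta'^2v(d-\E|g|^2)$. The identity $|\mu-q_{v''}|=2(\mu-q_{v''})_++(q_{v''}-\mu)$ now gives
\begin{equation}\label{eq:d1}
\delta^{(1)}\le2\,\E\big[W_v(\cT(X))\min\{1,\Phi_+\}\big]+\eta'^2\min\{1,v\}.
\end{equation}

To compute $\Phi$, note that $\nabla\cT(X)=(1-\eta')(I+aJ)$ and $(\cT(X)-Y)/\sqrt{v''}=\xi+a\zeta$. By Bayes' formula,
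\[
\rme^{-\Phi}=\det(I+aJ)\,\E[\rme^{-a\Xi}\mid X],\qquad\Xi=\langle\xi,\zeta\rangle+\tfrac a2|\zeta|^2 .
\]
Here $\E[\Xi\mid X]=(1+a/2)\tr J$. With $\tilde\Xi=\Xi-\E[\Xi\mid X]$, we obtain the exact formula
\begin{equation}\label{eq:Phi}
\Phi=\tfrac{a^2}2\tr J+\tr\big[aJ-\log(I+aJ)\big]-\log\E\big[\rme^{-a\tilde\Xi}\mid X\big].
\end{equation}

\subsection{A bound without regularity}

We prove that
\begin{equation}\label{eq:crude}
\sum_{k\in I_i}\delta_k\le Cd\,\bar\eta_i .
\end{equation}
The last step has $\eta_{N-1}=1$ and $\delta_{N-1}\le C$, so we may restrict the sum to $k\le N-2$.

Realize $X_t=Y+B_t$ with a single Brownian motion $B$. Then $\hat Y_k=D_{v_k}(X_{v_k})=\E[Y\mid X_{v_0},\dots,X_{v_k}]$ is a martingale. By the Brownian bridge formula,
\[
X_{v'}=(1-\eta)X+\eta Y+\sqrt{\eta(1-\eta)v}\,\xi',
\]
with $\xi'$ independent of $(X,Y)$. Let $a_0=\eta/(1-\eta)\in[\eta,a]$. Given $X$, the vector $X_{v'}$ has covariance $\eta(1-\eta)v(I+a_0J)$, and its cross-covariance with $Y$ is $\eta vJ$. The conditional expectation $\hat Y_{k+1}$ explains at least as much of the variance of $Y$ as the best affine predictor. Therefore
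\[
\E\big[|\hat Y_{k+1}-\hat Y_k|^2\mid X\big]\ge va_0\tr\big[J^2(I+a_0J)^{-1}\big]\ge v\eta\tr\big[J^2(I+aJ)^{-1}\big].
\]
The logarithm of the expectation in \eqref{eq:Phi} is nonnegative by Jensen's inequality, and $t-\log(1+t)\le t^2/(1+t)$. It follows that
\[
\Phi\le C\eta^2\tr J+C\frac\eta v\,\E\big[|\hat Y_{k+1}-\hat Y_k|^2\mid X\big].
\]

Let $W^*$ be the maximum of $W_{v_k}(\cT_k(X_{v_k}))$ over the steps in the sum. Since $|\cT_k(X_{v_k})|\le\max\{|X_{v_k}|,|\hat Y_k|\}$, Doob's inequality gives $\|W^*\|_2\le C$. Also $\|\tr J\|_2\le\|\xi\|_4^2\le Cd$. From \eqref{eq:d2}--\eqref{eq:d1} and $\sum_{k\in I_i}\eta_k\le2$, we get
\[
\sum_k\delta_k\le Cd\,\bar\eta_i+C\,2^{-i}\bar\eta_i\,\Big\|\sum_k|\hat Y_{k+1}-\hat Y_k|^2\Big\|_2 .
\]
For a Hilbert-valued martingale started at zero, the $L^4$ norm of the square function is at most three times that of the terminal value \citep{burkholder1988}. With $k_0=\min I_i$, the last norm is thus at most $9\|Y-\hat Y_{k_0}\|_4^2\le36\,v_{k_0}\|\xi\|_4^2\le Cd\,2^i$. This proves \eqref{eq:crude}.

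\subsection{The gain at low noise}

It remains to treat the octaves with $2^i<v_-$. Let $\omega=(dv/\ell^2)^{s/2}$, so that $d^2\omega^{1/12}=(v/v_-)^{s/24}$. In these octaves $v\le1$ and $\sqrt v\le\omega\le2$. Since $\sum_{k\in I_i}\eta_k\le2$, it suffices to prove
\begin{equation}\label{eq:fine}
\delta\le Cd^3\omega^{1/12}\eta^2 .
\end{equation}
The reason for the gain is that $\xi$ is almost independent of $X$. Let $\nu_X$ be the law of $\xi$ given $X$, and let $\gamma=\mathcal N(0,I)$.

\begin{lemma}\label{lem:indep}
Let $f$ be a scalar or vector-valued function on $(\Rd)^4$ with $\int f\,\rmd\gamma^{\otimes4}=0$ and $|f(x_1,\dots,x_4)|\le C\sum_l(1+|x_l|)^n$. Then, at every level $v>0$,
\[
\Big\|\int f\,\rmd\nu_X^{\otimes4}\Big\|_2\le C_nd^{n/2}\omega^{1/4}.
\]
\end{lemma}
\begin{proof}
Conditioning on $\xi$ and using Assumption~\ref{as:reg}, we get $\TV(\Law(X,\xi),\pi\otimes\gamma)\le\omega$. In particular $\TV(q_v,\pi)\le\omega$. So $\mathsf t=\TV(\nu_X,\gamma)$ satisfies
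\[
\E\mathsf t^2\le\E\mathsf t=\TV(\Law(X,\xi),q_v\otimes\gamma)\le2\omega .
\]
The measure $|\nu_X^{\otimes4}-\gamma^{\otimes4}|$ has mass at most $8\mathsf t$. By the Cauchy--Schwarz inequality,
\[
\Big|\int f\,\rmd\nu_X^{\otimes4}\Big|^2\le8\,\mathsf t\int|f|^2\,\rmd(\nu_X^{\otimes4}+\gamma^{\otimes4}).
\]
The last integral has $L^2$ norm at most $C_nd^n$. Take expectations and apply the Cauchy--Schwarz inequality again.
\end{proof}

\paragraph{Small steps.}
Suppose that $k\le N-2$ and $\eta\le\omega^{1/12}$. Every centered $U\in L^3$ satisfies
\[
\log\E\rme^U\ge\tfrac12\E U^2-\E|U|^3 .
\]
Indeed, $\E\rme^U\ge1+x$ with $x=(\frac12\E U^2-\frac16\E|U|^3)_+$, while $\log(1+x)\ge x-x^{3/2}$ and $x^{3/2}\le2^{-3/2}\E|U|^3$. Apply this conditionally on $X$ in \eqref{eq:Phi}, and use $t-\log(1+t)\le t^2/2$ for $t\ge0$. We get
\[
\Phi\le\tfrac{a^2}2\,\mathsf B+Ca^3\,\E[1+|\xi|^6\mid X],\qquad\mathsf B=\tr J+\|J\|_{\rm F}^2-\Var\big(\langle\xi,\zeta\rangle\mid X\big).
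\]
Now $\mathsf B=\int f\,\rmd\nu_X^{\otimes4}$ for the polynomial
\[
f=\langle x_1,x_1-x_2\rangle\big(1-\langle x_1,x_1-x_3\rangle+\langle x_3,x_3-x_4\rangle\big)+\tfrac14\langle x_1-x_2,x_3-x_4\rangle^2 .
\]
Its Gaussian integral is $d+d-\Var|\xi|^2=0$. Lemma~\ref{lem:indep} gives $\|\mathsf B\|_2\le Cd^2\omega^{1/4}$. Applied at level $t\le2v$ to $|x_1|^2-d$, the same lemma bounds the supremum in \eqref{eq:d3} by $Cd\,\omega^{1/4}$. Using \eqref{eq:d2}--\eqref{eq:d1} and $v\le C\omega^{1/4}$, we find
\[
\delta\le C\big(d^2\omega^{1/4}\eta^2+d^3\eta^3\big)\le Cd^3\omega^{1/12}\eta^2 .
\]

\paragraph{Large steps.}
In all other cases, including the last step, $\omega^{1/12}\le2\eta$. Lemma~\ref{lem:indep} with $f=x_1$ gives $\|g\|_2\le C\sqrt d\,\omega^{1/4}$. Since $u\le Ch$,
\[
\frac{\|F(X)-X\|_2}{\varsigma}\le C\,\frac{u^2\sqrt d+\eta\sqrt v\,\|g\|_2}{\sqrt h}\le C\sqrt d\,\omega^{1/4}.
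\]
By \eqref{eq:hell} and \eqref{eq:shift}, $\|q_vP_k-q_{v+\varsigma^2}\|\le C\sqrt d\,\omega^{1/4}$. Both $q_{v+\varsigma^2}$ and $q_{v'}$ are within $2\omega$ of $\pi$ in total variation, so \eqref{eq:hell} gives $\|q_{v+\varsigma^2}-q_{v'}\|\le C\omega^{1/2}$. Hence
\[
\delta\le C\sqrt d\,\omega^{1/4}\le C\sqrt d\,\omega^{1/12}\eta^2 .
\]
This proves \eqref{eq:fine}, and with it Proposition~\ref{prop:local}.\qed

\subsection{Smooth data and uniform grids (Proof of Corollary~\ref{cor:uniform})}\label{app:smooth}

Here $C'$ may depend on $\pi$, $\alpha$ and $b'$. We first show that, under \eqref{eq:H} and Assumption~\ref{as:grid},
\begin{equation}\label{eq:smooth}
\delta_k\le C'\eta_k^2v_k\qquad\text{whenever }v_k\le1 .
\end{equation}
Since $J$ is positive definite, $D_v$ is a diffeomorphism onto its image. So the definition of $\Phi$ and the bound \eqref{eq:d1} remain valid for every $\eta'\in(0,1]$, with $q_0=p_0$.

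Let $Y_*=Y-\eta'(Y-D_v(X))=Y+\eta'\sqrt v\,\zeta$. For $\eta'<1$, the corresponding change of variables in the convolution that defines $q_{v''}$ gives
\[
\frac{q_{v''}(\cT(X))}{q_v(X)}=\E\big[\rme^{\psi(Y_*)-\psi(Y)}\mid X\big].
\]
For $\eta'=1$ this identity is immediate. Integration by parts gives $\E[\langle\nabla\psi(Y),Y-D_v(X)\rangle\mid X]=\tr(J-I)$. Set $H=\eta'(J-I)$, so that $\nabla\cT(X)=I+H$. By Jensen's inequality and Taylor's formula,
\[
\Phi\le\tr[H-\log(I+H)]+C'\eta'^2v\,\E\big[|\zeta|^2(1+|Y|+|D_v(X)|)^p\mid X\big].
\]
Separating the cases $\|H\|_{\rm F}\le1/2$ and $\|H\|_{\rm F}>1/2$, we see that $\min\{1,\tr[H-\log(I+H)]\}\le4\|H\|_{\rm F}^2$. Moreover,
\[
(J-I)/v=\nabla^2\log q_v(X)=\E[\nabla^2\psi(Y)\mid X]+\Cov(\nabla\psi(Y)\mid X)
\]
is bounded in every $L^q$, uniformly in $v$. So \eqref{eq:d1} gives $\delta^{(1)}\le C'\eta'^2v$.

Next, $2\partial_tq_t$ is the Gaussian smoothing of $\tr\nabla^2p_0=(\tr\nabla^2\psi+|\nabla\psi|^2)p_0$. Hence $\|q_t-q_{t'}\|\le C'|t-t'|$ for $t,t'\in[0,2]$, and $\delta^{(3)}\le C'\eta^2v$. With \eqref{eq:d2}, this proves \eqref{eq:smooth} for $k\le N-2$.

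In the last step, $|F(z)-D_v(z)|\le u^2(|z|+|D_v(z)|)$. By \eqref{eq:hell} and \eqref{eq:shift}, replacing $F$ by $D_v$ costs at most $C'u^2/\varsigma\le C'v$. By the case $\eta'=1$, the law of $D_v(X)$ is within $C'v$ of $\pi$. So the law of $D_v(X)+\varsigma\xi'$ is within $C'v$ of $q_{\varsigma^2}$, and hence of $\pi$. This completes the proof of \eqref{eq:smooth}.

On the uniform grid, $v_k=(\rme^{2\alpha\Delta(N-k)}-1)/\alpha$. Thus $v_k/v_{k+1}\le1+\rme^{2\alpha\Delta}$ for $k\le N-2$, and Assumption~\ref{as:grid} holds when $\Delta$ is small and $N\Delta$ is large. We also have
\[
\eta_k\le2\Delta(\alpha+1/v_k),\qquad v_k\ge2\Delta(N-k).
\]
By \eqref{eq:crude}, the steps with $v_k>1$ contribute at most $C'\Delta\sum_{i\ge0}2^{-i/2}$ to \eqref{eq:tele}. By \eqref{eq:smooth}, the other steps contribute at most
\[
C'\Delta^2\sum_{k:\ 0<v_k\le1}\frac1{v_k}\le C'\Delta\log(1/\Delta).
\]

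It remains to evaluate the bound in Step 1 of the proof of Theorem~\ref{thm:main}. We have $1/v_0\le C'\rme^{-2\alpha N\Delta}$. For $v_k>9d$ we have $m_k/\sigma_k^2\le C'\rme^{-\alpha\Delta(N-k)}$, and the remaining steps have total length at most $9d/2$. Therefore $\sE\le C'\varepsilon$. Finally, $M\le1+K\le C'$ by Lemma~\ref{lem:H}, so $\rho_{b'}\le C'\rho_b$.\qed

\end{document}
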